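# How Many Knobs to Tune? Roots of the Exponential in the Cost of Stopping Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stopping rules for crowdsourced labels are usually compared by turning one parameter and plotting cost against error. We ask whether one such curve, or a few, can serve every distribution of task difficulty. Suppose the best rule for a workload spends $n$ votes per task, and we must match its error rate. We prove that the worst-case cost of the best possible curve is half-exponential in $n$. For the best $k$ curves, it is the $(k+1)$-st compositional root of the exponential. Tuning two parameters jointly is far cheaper. The threshold $C\sqrt t-\varepsilon t$ of Abraham et al. has worst-case cost $\Theta(n^2/\log n)$, although fixing $\varepsilon>0$ makes it exponential. Another two-parameter threshold has cost $O(n)$.

**Keywords:** Crowdsourcing; stopping rules; sequential testing; half-exponential functions.

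## 1 Introduction

A requester who posts a multiple-choice task (a HIT) must decide when to stop buying votes. Abraham et al. [1] stop in round $t$ if the leading answer is ahead by at least $C\sqrt t-\varepsilon t$ votes. They evaluate this rule by fixing $\varepsilon$ and sweeping $C$, which traces a *varying-$C$ curve* of cost against error. In their experiments these curves do not cross, and a narrow range of $\varepsilon$ works best.

This suggests that a platform could fix one good curve and offer requesters a single knob that trades money for quality. How much would be lost? Would a few preset curves be enough?

We measure a family of rules by its *price*. This is the cost the family needs, on the worst workload, to match the error of an arbitrary rule of cost $n$. Both sides may be tuned to the workload. We consider HITs with two answers, and assume only that the median bias is at most $0.9$. Our contributions are as follows.

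**1. The price of $k$ curves.** Let $h$ be the function, constructed in Section 3, whose $(k+1)$-fold composition is $e^x$. Our main result is that the optimal price of $k$ curves is $h(\Theta(n))$ (Theorem 3). The lower bound, which holds for arbitrarily large $n$, allows curves made of arbitrary rules. In particular, no finite collection of curves has polynomial price. The upper bound uses the rule of [1], with $\varepsilon$ tied to $C$.

**2. The price of the $(C,\varepsilon)$ rule.** With both parameters free, the price is $\Theta(n^2/\log n)$ (Theorem 2). Each varying-$C$ curve with $\varepsilon>0$ has price $e^{\Theta(n)}$ (Theorem 4).

**3. Two parameters describe a workload.** The upper bounds come from a convex relaxation whose solution always has two parameters, however complicated the workload is. Implementing this solution directly gives a family with price $O(n)$ (Theorem 1).

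Section 2 reviews earlier work and Section 3 sets up the model. Section 4 solves the relaxation. Sections 5 and 6 treat two knobs and $k$ curves, respectively. Section 7 discusses limitations.

## 2 Related work

For a known bias, stopping at a fixed lead is optimal [14]. For an unknown bias, Lai [9] showed that thresholds of order $\sqrt{t\log(N/t)}$ are asymptotically Bayes for a large class of fixed priors. Our rule in Section 5.1 is a threshold of this type with an independent cap. Our guarantees are uniform over the prior.

Abraham et al. [1] bound the error and cost of a variant of their rule at each fixed bias. Khetan and Oh [7] give minimax budgets for heterogeneous tasks and workers. For voting among language-model outputs, Feng et al. [4] derive allocations for power-law difficulty distributions. Huang et al. [5] analyze Bayesian stopping as the error tends to zero.

The closest work concerns thresholding bandits. Tao et al. [13] give an index policy that is optimal on every instance up to constant factors in both the budget and the error. A constant factor in the error says little when many HITs are nearly tied, and we allow none. Ouhamma et al. [12] improve the constants in the error exponent. They also show that a sequential algorithm cannot skip the hardest tasks, as an oracle would. Our relaxation expresses this obstruction as a monotonicity constraint. Stopping when a fixed index first exceeds an adjustable level defines a curve, so our lower bound applies to all rules of that form.

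We know of no earlier bounds on the price of a given number of curves. Our tools include change of measure [6], the ironing idea of Myerson [11], and peeling as in [2, 13]. Compositional roots of the exponential are classical [8], and also arise in circuit complexity [10].

## 3 Preliminaries

**Probabilistic assumptions.** We use the anonymous-worker model of [1]. A HIT has a uniformly random correct answer $\theta\in\{\pm1\}$ and a *bias* $b\in[0,1)$. Its votes are independent $\pm1$ variables with mean $\theta b$. Let $S_t$ be the sum of the first $t$ votes, and let $\Pr_\beta$ be the law of votes with mean $\beta$.

A *rule* $\rho$ consists of an almost surely finite stopping time $\tau\ge1$ and a selected answer. Both may be randomized. Write $\mathrm{cost}_\rho(b)$ for its expected stopping time and $\mathrm{err}_\rho(b)$ for its error probability. Every rule has $\mathrm{err}_\rho(0)=1/2$, so comparisons between rules do not depend on whether ties are charged.

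A *workload* is a distribution $\mu$ of biases. We write $\mathrm{cost}_\rho(\mu)$ and $\mathrm{err}_\rho(\mu)$ for the averages. The workload is *regular* if $\mu([0,0.9])\ge1/2$. The industrial data in [1, Figure 1] has median bias near $0.7$.

**Curves and prices.** A *curve* is a set of rules such that, of any two, one costs at least as much as the other at every bias. Any parameter whose increase can only delay stopping traces a curve. For $n\geq1$, the *price* of a family $\mathcal F$ is
$$P_{\mathcal F}(n)=\sup_{\substack{\mu\text{ regular}\\ \rho:\ \mathrm{cost}_\rho(\mu)\le n}}\ \inf\{\mathrm{cost}_\sigma(\mu):\ \sigma\in\mathcal F,\ \mathrm{err}_\sigma(\mu)\le \mathrm{err}_\rho(\mu)\}.$$

**Standard facts.** Given $b$, the posterior odds of $\theta=+1$ are $e^{2aS_t}$, where $a=\operatorname{artanh}b$. So selecting the majority, with random tie-breaking, is optimal at every bias. With this selection, stopping later never increases the error. All rules we construct use this selection and a threshold on $|S_t|$. For such rules,
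$$1-2\,\mathrm{err}(b)=\mathbb E_b\tanh(a|S_\tau|).\tag{1}$$

Let $s(b)=\sqrt{-8\ln(1-b^2)}$. Power series and the identity $s(b)^2=16\ln\cosh a$ give
$$8b^2\le 8ab\le s(b)^2\le 8a^2,\qquad s(b)^2\le17b^2\ \text{ for } b\le0.9.\tag{2}$$
Also $2<s(1/2)^2<3$.

Let $Q$ be the standard Gaussian upper tail. Comparing the planar Gaussian measure of $[-z,z]^2$ with that of its inscribed and circumscribed discs gives, for $z\geq0$,
$$e^{-z^2}\le4Q(z)(1-Q(z))\le e^{-z^2/2},\quad\text{so}\quad \tfrac14e^{-z^2}\le Q(z)\le\tfrac12e^{-z^2/2}.\tag{3}$$
Hoeffding's maximal inequality states that, for either sign and $r\geq 0$,
$$\Pr\nolimits_b\Big[\max_{t\le v}\pm(S_t-bt)\ge r\Big]\le e^{-r^2/2v}.\tag{4}$$

**Roots of the exponential.** Define the generalized logarithm [3] by $\alpha(x)=x$ on $[0,1]$ and $\alpha(x)=1+\alpha(\ln x)$ for $x>1$. Put
$$\exp_\gamma(x)=\alpha^{-1}(\alpha(x)+\gamma).$$
These functions are continuous and increasing. They satisfy $\exp_1=\exp$ and $\exp_\gamma\circ\exp_{\gamma'}=\exp_{\gamma+\gamma'}$.

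**Lemma 1.** *Fix $\gamma>0$ and let $h=\exp_\gamma$. For large $x$, we have $h(x)\ge x^3$ and $h(2x)\ge xh(x)$.*

*Proof.* We have $\alpha'=1/D$, where $D=1$ on $[0,1]$ and $D(x)=xD(\ln x)$ for $x>1$. The function $D$ is nondecreasing and unbounded. Hence $h(v)-v\ge\gamma D(v)\ge\ln3$ for large $v$. Since $h$ commutes with $\exp$, for large $y$,
$$h(y)=\exp\exp h(\ln\ln y)\ge y^3,\qquad h'(y)=\frac{D(h(y))}{D(y)}\ge\frac{h(y)}y\ge y^2.$$
Thus $\ln h(2x)-\ln h(x)=h(\ln x+\ln2)-h(\ln x)\ge\ln x$ for large $x$. ∎

## 4 Workload analysis

A rule cannot be accurate at one bias while spending little at a smaller one.

**Lemma 2.** *Every rule satisfies $\mathrm{err}(b)\ge Q\big(s(b)\sqrt{\mathrm{cost}(b')}\big)$ for $0\le b'\le b$, with the convention $0\cdot\infty=0$.*

*Proof.* Assume $b>0$ and $\mathrm{cost}(b')<\infty$. Switch to majority selection, and swap the names of the answers with probability $1/2$. This preserves the cost and does not increase the error. The rule now selects $+1$ with probability $p\ge1/2$ under $\Pr_{b'}$, and with probability $q=\mathrm{err}(b)\le1/2$ under $\Pr_{-b}$.

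Let $\mathrm{KL}(\beta,\beta')$ be the divergence between single votes with these means, and let $\mathrm{kl}$ be the Bernoulli divergence. The change-of-measure inequality [6, Lemma 1] gives
$$\mathrm{cost}(b')\,\mathrm{KL}(b',-b)\ge \mathrm{kl}(p,q)\ge\mathrm{kl}(\tfrac12,q)=-\tfrac12\ln(4q(1-q)).$$
By (2), $\mathrm{KL}(b',-b)\le\mathrm{KL}(b,-b)=2ab\le s(b)^2/4$. So $4q(1-q)\ge e^{-s(b)^2\mathrm{cost}(b')/2}$. Now apply (3). ∎

**Profiles.** For $T>0$ and $N\ge eT$, define the *profile*
$$m_{N,T}(b)=\max\{t\in(0,T]:\ s(b)^2t\le4\ln(N/t)\}.$$
It is nonincreasing in $b$. Writing $m=m_{N,T}$ and $z(b)=s(b)\sqrt{m(b)}$, we have
$$z(b)^2\le4\ln(N/m(b)),\quad\text{with equality and } z(b)\ge2\text{ if }m(b)<T.\tag{5}$$

**Lemma 3.** *Suppose $\mathrm{cost}_\rho(\mu)\le n$. Then some profile $m=m_{N,T}$ with $T\ge1$ satisfies*
$$\int m\,d\mu\le4n,\qquad\int Q(s\sqrt m)\,d\mu\le\mathrm{err}_\rho(\mu).$$

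*Proof.* If $\mu$ is concentrated at $0$, take $(N,T)=(e,1)$. Assume otherwise.

*The relaxation.* Minimize $J(f)=\int Q(s\sqrt f)\,d\mu$ over nonincreasing $f:[0,1)\to[0,\infty]$ with $\int f\,d\mu\le n$. The function $b\mapsto\inf_{b'\le b}\mathrm{cost}_\rho(b')$ is feasible. So the infimum is at most $\mathrm{err}_\rho(\mu)$, by Lemma 2. Helly's selection theorem, Fatou's lemma and bounded convergence give a minimizer $f$.

The map $t\mapsto Q(s\sqrt t)$ is convex, and the zero function is strictly feasible. Hence there is $\lambda\ge0$ such that $f$ minimizes $J(f)+\lambda\int f\,d\mu$ over all nonnegative, nonincreasing, integrable functions. Since $J(f+1)<J(f)$, we have $\lambda>0$.

*The pointwise optimum.* For each $b$, the function $Q(s(b)\sqrt t)+\lambda t$ strictly decreases up to a point $f^*(b)$ and strictly increases after it. Put $N_0=1/(2\lambda\sqrt{2\pi})$. Differentiation gives
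$$f^*(b)=N_0\zeta e^{-\zeta^2/2},\quad\text{where}\quad \zeta e^{\zeta^2/2}=N_0s(b)^2.$$
In particular, $\zeta^2=s(b)^2f^*(b)$. Thus $f^*$ increases from $0$ to $N_0/\sqrt e$, which it reaches at the bias $b^*$ with $\zeta=1$, and then decreases.

*Ironing.* Define
$$T=\sup_{b\le b^*}\min\{f(b),f^*(b)\},\qquad \tilde f(b)=\begin{cases}T&b\le b^*,\\ \min\{T,f^*(b)\}&b>b^*.\end{cases}$$
This function is bounded and nonincreasing. We claim that $\tilde f(b)$ always lies between $f(b)$ and $f^*(b)$.

Let $b\le b^*$. Clearly $T\ge\min\{f(b),f^*(b)\}$. Terms of the supremum to the left of $b$ are at most $f^*(b)$, and those to the right are at most $f(b)$. So $T\le\max\{f(b),f^*(b)\}$.

For $b>b^*$, only the case $T<f^*(b)$ needs attention. Then $T<f^*(b^*)$, so the definition of $T$ forces $f(b)\le f(b^*)\le T$. This proves the claim.

Replacing $f$ by $\tilde f$ therefore strictly lowers the Lagrangian integrand wherever they differ. So $f=\tilde f$ almost everywhere. Also $T>0$, because the constant $n$ has a smaller value of $J$ than the constant $0$.

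*Comparison with a profile.* Put $N=\sqrt eN_0\ge eT$. We show that $\tilde f\le m_{N,T}\le4\tilde f$. For $b\le b^*$ we have $s(b)^2T\le1$, so $m_{N,T}(b)=T=\tilde f(b)$. For $b>b^*$ we have $\zeta\ge1$, and
$$\ln(N/f^*(b))=\tfrac12+\tfrac12\zeta^2-\ln\zeta\in[\zeta^2/4,\ \zeta^2].$$
Hence $s(b)^2t\le4\ln(N/t)$ holds at $t=f^*(b)$ and fails at $t=4f^*(b)$. This gives the comparison, and with it both required inequalities.

Finally, if $T<1$, replace $(N,T)$ by $(N/T,1)$. The profile can only increase, and it remains at most $1\le n$. ∎

Write $\bar b=\min\{b,0.9\}$. If $\mu$ is regular, monotonicity shows that the profile of Lemma 3 satisfies
$$m(0.9)\le8n,\qquad\int m(\bar b)\,d\mu(b)\le12n.\tag{6}$$
This is our only use of regularity.

## 5 Stopping rules with two knobs

### 5.1 Algorithm

The rule $R(N,T)$ is:
$$\text{Stop if}\quad t\ge T\quad\text{or}\quad|S_t|\ge4\sqrt{t\ln(N/t)}.$$

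**Discussion.** The parameter $N$ sets the confidence demanded on easy HITs. The cap $T$ limits spending on hard ones. The analysis must preserve even a tiny advantage over guessing, since the competing rule may collect such advantages on most of the workload.

**Analysis.** Up to rescaling, this rule implements any profile.

**Lemma 4.** *There is an absolute constant $K$ with the following property. For every profile $m=m_{N,T}$ with $T\ge1$, and every $b$, the rule $R(2KN,KT)$ satisfies*

*(a) $\mathrm{err}(b)\le Q\big(s(b)\sqrt{m(b)}\big)$;*

*(b) $\mathrm{cost}(b)=O(1+m(\bar b))$.*

*Proof.* Let $g(t)=\sqrt{t\ln(2KN/t)}$, so that the threshold is $4g(t)$. Apply (4) on the blocks $(2^{-j-1}v,2^{-j}v]$. For $c\ge2$ and $v\le KT$, this gives
$$\Pr\nolimits_b[\exists t\le v:\ \pm(S_t-bt)\ge c\,g(t)]\le\sum_{j\ge0}\Big(\frac{2^{-j}v}{2KN}\Big)^{c^2/4}\le2\Big(\frac v{2KN}\Big)^{c^2/4}.\tag{7}$$

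For (a), let $z=z(b)$ and $u=\lceil Km(b)\rceil$. It suffices to bound the error when we stop at the earlier time $\nu=\min\{\tau,u\}$. Note that any stop before $u$ is a threshold crossing.

Suppose $z\ge1/2$. An error requires either $S_t\le-4g(t)$ for some $t<u$, or $S_u\le0$. By (7) and (5), the first event has probability at most
$$\tfrac18(m(b)/N)^4\le\tfrac18e^{-z^2}.$$
By the Chernoff bound, the second has probability at most $(1-b^2)^{u/2}\le e^{-Kz^2/16}$. This is at most $\frac18e^{-z^2}$ for $K\ge150$. By (3), the sum is at most $Q(z)$.

Suppose $z<1/2$. Then $m(b)=T$ by (5), and $b\le1/(2\sqrt T)$ by (2). The event $|S_\nu|<8\sqrt T$ can occur in two ways.

- We have $\nu=u$ and $|S_u|<8\sqrt T$. Since $u\ge KT\ge K$ and $b\le1/2$, the Berry–Esseen theorem bounds the probability by $O(K^{-1/2})$.
- The threshold is crossed at a time $t$ with $4g(t)<8\sqrt T$. Since $g(t)\ge\sqrt t$, we get $t<4T$, and so $bt\le\sqrt t\le g(t)$. Thus $|S_t-bt|\ge3g(t)$. By (7), this has probability $O(K^{-9/4})$.

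For large $K$, therefore, $|S_\nu|\ge8\sqrt T$ with probability at least $1/2$. By (1) and (2),
$$1-2\,\mathrm{err}(b)\ge\tfrac12\tanh(\sqrt8\,z)\ge0.8z\ge1-2Q(z).$$
The middle inequality follows from concavity on $[0,1/2]$, and the last from $\sqrt{2/\pi}<0.8$.

For (b), write $M=m(\bar b)$. If $M=T$, the cost is at most $KT+1$. Otherwise, (5) and (2) give, for $2KM\le t<KT$,
$$4g(t)\le4\sqrt{t\ln(N/M)}=2s(\bar b)\sqrt{tM}\le\bar bt/2.$$
So $\Pr_b[\tau>t]\le e^{-\bar b^2t/8}$ for all $t\ge2KM$. Summing, the cost is at most $2KM+1+8/\bar b^2$. The last term is $O(M)$, because $17\bar b^2M\ge z(\bar b)^2\ge4$. ∎

**Theorem 1.** *The family of rules $R(N,T)$ has price $O(n)$.*

*Proof.* Apply Lemma 4 to the profile from Lemma 3, and integrate using (6). ∎

### 5.2 The $(C,\varepsilon)$ rule

For $\varepsilon>0$, reparametrize the rule of [1] by $L=C^2$ and $U=(C/\varepsilon)^2$. It becomes the rule $A(L,U)$:
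$$\text{Stop if}\quad|S_t|\ge\sqrt{Lt}\,\big(1-\sqrt{t/U}\big).$$
It stops by round $\lceil U\rceil$. Increasing $L$ or $U$ can only delay stopping. We identify $\varepsilon=0$ with $U=\infty$.

**Lemma 5.** *There is an absolute constant $\kappa\geq2$ with the following property. If $\mu$ is regular and $\mathrm{cost}_\rho(\mu)\le n$, there is $U_0\in[1,e^{\kappa n}]$ such that, for all $L\ge\kappa n$:*

*(a) $A(L,U)$ has error at most $\mathrm{err}_\rho(\mu)$ on $\mu$, for every $U\ge U_0$;*

*(b) $A(L,U_0)$ has cost $O(nL/\ln L)$ on $\mu$.*

*Proof.* Take the profile $m=m_{N,T}$ from Lemma 3, and set $U_0=4KT$. By (2), (5) and (6), either $T=m(0.9)\le8n$, or
$$\ln N=\ln m(0.9)+s(0.9)^2m(0.9)/4\le36n.$$
For large $\kappa$, both cases give $U_0\le e^{\kappa n}$ and $\min\{16KT,\ 64\ln(2KN)\}\le\kappa n$.

For $t<KT$, the threshold of $A(L,U)$ is at least $\sqrt{Lt}/2$. This either exceeds $t$ or is at least $4\sqrt{t\ln(2KN)}$. So $A(L,U)$ never stops before $R(2KN,KT)$. Part (a) follows from Lemmas 3 and 4.

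For $t\ge4L/\bar b^2$, the threshold is at most $\bar bt/2$. The tail sum in Lemma 4(b) therefore shows that $A(L,U_0)$ costs $O(\min\{T,L/\bar b^2\})$ at bias $b$. Put $r=T/m(\bar b)$. If $r=1$, this is $O(m(\bar b))$. If $r>1$, then (2) and (5) give $17\bar b^2m(\bar b)\ge4\ln(er)$. Hence
$$\min\{T,L/\bar b^2\}\le m(\bar b)\min\Big\{r,\frac{5L}{\ln(er)}\Big\}=O\Big(m(\bar b)\frac L{\ln L}\Big),$$
where the last step separates $r\le\sqrt L$ from $r>\sqrt L$. Integrating with (6) proves (b). ∎

**Theorem 2.** *The family of all $(C,\varepsilon)$ rules has price $\Theta(n^2/\log n)$.*

*Proof.* The upper bound is Lemma 5 with $L=\kappa n$.

The lower bound uses three kinds of HITs. Easy ones force a large $C$, hard ones force a large cap, and intermediate ones then become expensive. Let $x$ be large and $w=e^{-x}$. Define biases $b_1,b_2$ by
$$s(b_1)^{-2}=e^x/\ln x,\qquad s(b_2)^{-2}=xe^x.$$
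Let $\mu$ put mass $xw$ on $b_1$, mass $w$ on $b_2$, and the rest, which is at least $1/2$, on bias $1/2$.

Consider the profile with $T=4xe^x$ and $N=eT$. It has $m(b_2)=T$ and $z(b_2)=2$. At the other two biases $m<T$, so (5) gives $4/s^2\le m\le4s^{-2}\ln(Ns^2/4)$. Hence $m(b_1)=O(e^x)$ and $m(1/2)=O(x)$. At these two biases, (3) and (5) also give $Q(z)\le(m/N)^2$. Lemma 4 thus yields a rule with cost $O(x)$ and error at most
$$wQ(2)+xw\cdot O(x^{-2})+O(w^2)\le w/8.$$

Suppose a $(C,\varepsilon)$ rule matches this error. Then $\mathrm{err}(1/2)\le w/4$. The rule errs whenever its first $\max\{1,\lceil C^2\rceil\}$ votes are all wrong. So $4^{-C^2-1}\le w/4$, which gives $C^2\ge x/2$. Also $\mathrm{err}(b_2)\le1/8<Q(1)$. By Lemma 2, $\mathrm{cost}(0)>xe^x$, and hence $U>xe^x-1$.

Put $u=xe^x/(4\ln x)\le U/4$. For $t\le u$, the threshold is at least $C\sqrt t/2$. By (2), the drift satisfies $b_1t\le\sqrt{xt/32}\le C\sqrt t/4$. Stopping by time $u$ therefore requires $|S_t-b_1t|\ge C\sqrt t/4$ for some $t\le u$. Applying (4) on $O(x)$ dyadic blocks bounds this probability by $O(xe^{-C^2/64})=o(1)$.

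The cost on $\mu$ is thus at least $xw\cdot u/2=x^2/(8\ln x)$. Take $x$ proportional to $n$. ∎

## 6 Stopping rules along $k$ curves

### 6.1 Algorithm

Fix $k\ge1$. Let $h=\exp_{1/(k+1)}$, and let $h^i$ be its $i$-fold composition. We offer the curves
$$\mathcal F_i=\{A(L,h^i(L)):L\ge1\},\qquad i=1,\dots,k.$$
In the original parameters, curve $i$ sets $\varepsilon=C/\sqrt{h^i(C^2)}$.

**Discussion.** A workload with budget $n$ may need $L$ of order $n$ together with any cap between $n$ and $e^n$. A curve generally overshoots one requirement in order to meet the other. Our $k$ curves divide the range of caps into $k+1$ parts, each spanned by one application of $h$.

### 6.2 Analysis

We first show that all of these requirements do occur.

**Lemma 6.** *There is an absolute constant $\kappa'$ with the following property. For $x\ge3$ and $y\in[x,e^x]$, there are a regular workload $\mu$ and a rule $\rho$ with $\mathrm{cost}_\rho(\mu)\le\kappa'x$, such that every rule $\sigma$ with $\mathrm{err}_\sigma(\mu)\le\mathrm{err}_\rho(\mu)$ satisfies*
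$$x<\mathrm{cost}_\sigma(1/2)\le4\,\mathrm{cost}_\sigma(\mu),\qquad y<\mathrm{cost}_\sigma(0)\le4y\,\mathrm{cost}_\sigma(\mu).$$

*Proof.* Let $w=e^{-3x}$, and define $b_y$ by $s(b_y)^2=1/y$. Let $\mu$ put mass $1/(4y)$ on $0$, mass $w$ on $b_y$, and the rest, which is at least $1/2$, on bias $1/2$. The two upper bounds follow from these masses.

Take the profile with $T=4y$ and $N=e^{2x}T$, and let $\rho$ be the rule from Lemma 4. We have $m(b_y)=T$, so $\mathrm{err}_\rho(b_y)\le Q(2)<1/16$. Whether or not $m(1/2)=T$, we have $z(1/2)^2\ge8x$. So $\mathrm{err}_\rho(1/2)\le e^{-4x}/2\le w/16$. By (5), $m(1/2)\le\max\{1,2\ln N\}=O(x)$. Therefore
$$\mathrm{cost}_\rho(\mu)=O\Big(x+\frac T{4y}+wT\Big)=O(x),\qquad\mathrm{err}_\rho(\mu)\le\frac1{8y}+\frac w8.$$

Ties contribute $1/(8y)$ to the error of every rule. So a matching rule $\sigma$ has $\mathrm{err}_\sigma(1/2)\le w/4$ and $\mathrm{err}_\sigma(b_y)\le1/8<Q(1)$. By Lemma 2 and (3), the first inequality gives $\mathrm{cost}_\sigma(1/2)\ge3x/s(1/2)^2>x$. By Lemma 2 with $b'=0$, the second gives $\mathrm{cost}_\sigma(0)>y$. ∎

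**Theorem 3.** *There is an absolute constant $B$ such that the following hold for every $k\ge1$.*

*(a) The family $\mathcal F_1\cup\dots\cup\mathcal F_k$ has price at most $\exp_{1/(k+1)}(Bn)$ for all large $n$.*

*(b) Every union of $k$ curves has price at least $\exp_{1/(k+1)}(n/B)$ for arbitrarily large $n$.*

*Proof.* For (a), take $U_0$ from Lemma 5 and put $L_0=\kappa n$. Then $U_0\le e^{L_0}=h^{k+1}(L_0)$.

If $U_0\le h(L_0)$, the rule $A(L_0,h(L_0))\in\mathcal F_1$ matches the error at cost at most $h(L_0)+1$.

Otherwise, $h^i(L_0)<U_0\le h^{i+1}(L_0)$ for some $i\in\{1,\dots,k\}$. By continuity, $U_0=h^i(L)$ for some $L\in(L_0,h(L_0)]$. The rule $A(L,U_0)$ lies on $\mathcal F_i$ and matches the error at cost $O(n\,h(L_0))$.

By Lemma 1, both costs are at most $h(4\kappa n)$ for large $n$.

For (b), let $\mathcal F$ be a union of $k$ curves. Suppose that $4P_{\mathcal F}(\kappa'x)<h(x/3)$ for all large $x$. We find $k+1$ rules in $\mathcal F$, no two of which lie on one curve.

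Choose $x_0$ large, and define
$$x_{i+1}=h(x_i/3)\quad(0\le i\le k),\qquad y_k=x_k,\qquad y_{i-1}=y_ix_{i+1}\quad(1\le i\le k).$$
Lemma 1 gives $x_{i+1}\ge x_i^2$. Monotonicity of $h$ gives $x_{k+1}\le h^{k+1}(x_0/3)=e^{x_0/3}$. Hence, for $0\le i\le k$,
$$x_i\le y_i\le y_0=x_k\prod_{j=2}^{k+1}x_j\le x_{k+1}^3\le e^{x_0}\le e^{x_i}.$$
So Lemma 6 applies to each pair $(x_i,y_i)$. By the assumed bound on the price, $\mathcal F$ contains a rule $\sigma_i$ that matches the error on that workload at cost below $x_{i+1}/4$. It satisfies
$$x_i<\mathrm{cost}_{\sigma_i}(1/2)<x_{i+1},\qquad y_i<\mathrm{cost}_{\sigma_i}(0)<y_ix_{i+1}.$$
Along $\sigma_0,\dots,\sigma_k$, the cost at bias $1/2$ strictly increases. Since $y_ix_{i+1}=y_{i-1}$, the cost at bias $0$ strictly decreases. No two of these rules can share a curve, which is a contradiction.

Therefore $P_{\mathcal F}(\kappa'x)\ge h(x/3)/4\ge h(x/6)$ for arbitrarily large $x$, using Lemma 1 once more. ∎

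**Varying-$C$ curves.** Holding $\varepsilon$ fixed makes the cap proportional to $L$. This is much worse than the best single curve.

**Theorem 4.** *For each fixed $\varepsilon>0$, the varying-$C$ curve has price $e^{\Theta(n)}$. For $\varepsilon=0$, its price is infinite for all large $n$.*

*Proof.* Let $\varepsilon>0$. For the upper bound, apply Lemma 5(a) with $L=\max\{\kappa n,\varepsilon^2U_0\}$ and $U=L/\varepsilon^2=e^{O(n)}$.

For the lower bounds, use Lemma 6 with $x=n/\kappa'$ and $y=e^x$. If $\varepsilon>0$, a matching rule has $(C/\varepsilon)^2>e^x-1$. Since $|S_t|\le t$, it cannot stop before round $C^2/(1+\varepsilon)^2=\Omega_\varepsilon(e^x)$.

If $\varepsilon=0$, a matching rule has $C>1$, since otherwise it stops in round one. Were $\mathbb E_0\tau$ finite, Wald's second identity would give $\mathbb E_0\tau=\mathbb E_0S_\tau^2\ge C^2\,\mathbb E_0\tau$, which is impossible. The workload gives ties positive mass, so the cost is infinite. ∎

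## 7 Discussion and conclusions

A stopping rule makes two decisions: how sure to be on easy HITs, and when to abandon hard ones. Up to a constant factor in cost, these are the only decisions a regular workload requires. They do have to be made separately. Restricting them to $k$ curves raises the cost from linear to the $(k+1)$-st root of the exponential.

These are worst-case results, with constants we have not optimized. They do not conflict with the good behavior of a fixed $\varepsilon$ on the data sets of [1]. Our upper bounds concern two answers and anonymous workers. They show that good parameters exist, and do not address learning them from a stream of HITs. We leave open the corresponding prices for more answers and for workers with quality scores.
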